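# Thermal-SGD: Distributed Non-Smooth Convex Optimization with Optimal Bits, Rounds, and Local Computations

Claude

*Autonomous unpublished manuscript*

## Abstract

Local computation reduces how often workers communicate, and compression reduces how much they send each time. In the analysis of Qsparse-local-SGD, the two draw on a single budget, and the total number of bits still grows polynomially with the horizon. We show that this is avoidable for convex objectives. Suppose that $R$ workers sample from the same distribution, synchronize $K$ times, and compute $T$ stochastic gradients each in dimension $d$. We propose *Thermal-SGD*, which matches the guarantee of uncompressed mini-batch SGD up to an absolute constant. Each worker sends an expected $O(d\log^5(RT)+K\log(RT))$ bits over the **entire run**. The result needs no smoothness, no strong convexity and no lower bound on $R$, and the model is never broadcast. Together with lower bounds, it determines the minimax error of high-dimensional Lipschitz convex optimization under simultaneous budgets on bits, rounds and gradients, up to logarithmic factors. We also treat heterogeneous data and asynchronous operation. Our encoder is information-theoretic and is not computationally efficient.

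## 1 Introduction

Consider $R$ workers that jointly minimize
$$f(x)=\frac1R\sum_{r=1}^R f^{(r)}(x),\qquad x\in\mathbb R^d,$$
where worker $r$ can compute stochastic gradients of $f^{(r)}$. In $T$ steps of distributed stochastic gradient descent (SGD), each worker sends $dT$ numbers. For large models this cost dominates training. Three remedies are in common use:

1. *Quantization* spends fewer bits on each coordinate [AGL+17].
2. *Sparsification* sends few coordinates and stores the remainder for later [SCJ18].
3. *Local computation* synchronizes only once in $H$ steps [Sti19].

Basu, Data, Karakus and Diggavi [BDKD19] combined all three in Qsparse-local-SGD and observed large savings in experiments. Their theory, however, makes the remedies compete. For smooth strongly convex objectives and an operator with compression coefficient $\gamma$, it recovers the rate of SGD when $H/\gamma=O(\sqrt{T/R})$. A worker sending $\gamma d$ coordinates at each synchronization then sends $\Omega(d\sqrt{RT})$ coordinates in total, however $H$ and $\gamma$ are chosen.

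This raises the question of whether both savings can be taken in full at the same time. There are two separate obstacles. Optimization needs a certain number $K$ of rounds, however long the messages are. Estimating a single mean needs about $d$ bits from each worker, however many rounds are available. Quantized mini-batch SGD pays the product $dK$. We show that the sum $d+K$ suffices, up to logarithms.

### 1.1 Related Work

Without a limit on message size, the minimax error for smooth convex objectives and identically distributed data was found in [WBSS21]. For Lipschitz objectives in high dimension, the depth needed for error $\epsilon$ is of order $\epsilon^{-2}$ [Nem94, WWS+18]. In lower dimension, fewer rounds suffice [CJJ+23], but each round still carries a full vector.

For non-smooth objectives, error feedback needs $1/\gamma$ times as many rounds as the uncompressed method [IAF25, YLZ26], which cancels the saving per round. The same cancellation occurs for smooth objectives with black-box compression operators [HHC+23]. With exact gradients and condition number $\kappa$, independent unbiased operators reduce the uplink cost to $\tilde O(d+d\sqrt{\kappa/R})$ coordinates per worker [HHY23]; see [CMR26] for compression in both directions. For smooth stochastic losses with a shared minimizer, [DC26] permits a compression ratio of order $\sqrt{RT}$. These uplink costs reach $\tilde O(d)$ only when $R$ is polynomially large in $\kappa$ or $T$. A cutting-plane protocol with $\tilde O(d^2)$ bits per worker is given in [SPCZ25], along with a converse of that order for their setting. Theorem 1 shows that no such converse holds in our model when $K$ is much smaller than $d^2$.

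The lower bounds of [ACMT21] apply when each gradient passes through its own channel, so they do not cover workers with memory. Those of [Tyu25] concern non-convex objectives. Bounds for mean estimation [BGM+16, BHÖ20] do apply here, and we show that they are tight for general convex optimization.

Several of our tools are borrowed:

- Lemma 1 is a one-way Gaussian form of the correlated sampling of [BR14]; see also [LA21]. Using a nearby vector as side information for decoding a gradient was proposed in [DGM+21, MST21].
- Noise organized on a dyadic tree comes from differential privacy [DNPR10, KMS+21]. Its effect on smooth objectives is analyzed in [KMC+23].
- Matching a noise covariance to a response kernel is the fluctuation–dissipation relation of statistical physics [Kub66, CBP09]. The change of variables in Lemma 4 is in the style of [Jar97].
- Exponentially distributed step lengths are from [ZC24].
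- Hamiltonian dynamics is used for convex optimization in [FW25] and subsequent work. Our averaging step is a form of the classical virial theorem.

What is new, to our knowledge, is that these tools together allow a non-smooth stochastic method to run on very little information, and the resulting communication bounds.

### 1.2 Contributions

Let $f$ be convex and $G$-Lipschitz, with a minimizer of norm at most $D$. Let the gradients have variance at most $\sigma^2$.

1. For identically distributed data, Thermal-SGD has error $O\big(GD/\sqrt K+\sigma D/\sqrt{RT}\big)$ with $\tilde O(d+K)$ bits per worker (Theorem 1). The error has no logarithmic loss, so the statement is meaningful for a fixed number of workers. Smooth objectives are covered as well.

2. With $B$ bits per worker, where $B$ is at least of order $K\log(RT)$, the minimax error in high dimension is
$$D\cdot\min\left\{G,\ \frac{G+\sigma}{\sqrt T},\ \frac{G}{\sqrt K}+\frac{\sigma}{\sqrt{RT\min\{1,B/d\}}}\right\}$$
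up to logarithmic factors (Theorem 2). No summand involves both $K$ and $B$.

3. If local gradients differ from the global one by at most $\zeta$, error $O(\epsilon)$ is attained with the same rounds and gradients and with $\tilde O\big(K+d+d\,\zeta D/(\epsilon\sqrt R)\big)$ bits per worker (Theorem 3).

4. The upper bounds persist when workers contact a master at arbitrary times with bounded gaps (Corollary 2).

### 1.3 Paper Organization

Section 2 introduces the two operators that we compose. Section 3 gives the algorithm, the main results and outlines of their proofs. Section 4 treats asynchronous operation. Complete proofs are in the appendices. Throughout, $c$ denotes an absolute constant whose value may change between occurrences.

## 2 Communication Efficient Operators

### 2.1 Quantization with Side Information

Our quantizer conveys a vector up to exactly Gaussian error. Its cost depends on how well the receiver can already guess the vector. It does not depend on the dimension or on the norm of the vector.

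**Lemma 1 (Gaussian quantizer).** *Fix an integer $\ell\ge1$. Using shared randomness, a sender holding $a\in\mathbb R^d$ and a radius $\rho\ge0$ can produce $y\in\mathbb R^d$ and a self-delimiting message of $4(\lceil\rho^2\rceil+\ell)$ bits with the following properties.*

*(i) $y\sim\mathcal N(a,I_d)$, and $y$ depends only on $a$ and the shared randomness.*

*(ii) Suppose a receiver holds $\ell$ guesses, at least one of which is within distance $\rho$ of $a$. Then it recovers $y$ with probability at least $1-2^{1-\ell}$.*

Here $a$, $\rho$ and the guesses must be independent of the shared randomness. We draw that randomness afresh for each use. The proof is in Appendix A.1.

### 2.2 A Multi-Scale Momentum Kernel

Fix $\theta=1/64$ for the rest of the paper.

**Definition 1 (Dyadic kernel).** Let $n=2^J$ with $J\ge1$, and let $\eta>0$. Let $\mathcal T$ be the family of dyadic subintervals of $[n]=\{1,\dots,n\}$, including the singletons and $[n]$. Put $\eta_{[n]}=\eta$, and $\eta_I=\theta\eta/J$ for every other $I\in\mathcal T$. Define
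$$\Gamma_{ts}=\sum_{I\in\mathcal T:\ s,t\in I}\eta_I .$$
Let $A$ be the strictly lower triangular part of $\Gamma$. Let $\Gamma=SS^\top$ be the Cholesky factorization, with $S$ lower triangular.

The singletons make $\Gamma$ positive definite, and $\Gamma_{tt}=(1+\theta)\eta$. We use $A$ as a momentum filter and a multiple of $\Gamma$ as the covariance of the quantization noise. Workers apply $S^{-1}A$ before quantizing, and receivers apply $S$ afterwards.

**Lemma 2 (Cost of the kernel).** *(i) $\|S^{-1}A\|_F^2\le 4nJ^2\eta/\theta$. (ii) For every $t_0$, the block of $S^{-1}A$ with rows $t\ge t_0$ and columns $s<t_0$ has rank at most $J$.*

The proof is in Appendix A.2.

## 3 Distributed Synchronous Operation

A *protocol* has $K$ rounds. In each round, every worker makes up to $H$ adaptive calls to its gradient oracle and then broadcasts a self-delimiting bit string. We write $T=KH$. Workers have shared randomness and unrestricted local processing, and worker 1 produces the output $\hat x$. The *bit cost* is the largest expected number of bits sent by a worker during the run.

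Nothing else is transmitted. A master, if present, only forwards the strings, so each worker receives at most $R$ times the bit cost in expectation.

### 3.1 Assumptions

A call by worker $r$ at $x$ returns $g^{(r)}(x,\omega)$, where $g^{(r)}$ is measurable and $\omega$ is a fresh random seed. Denote its mean by $\nabla f^{(r)}(x)$, and put $\nabla f=\frac1R\sum_r\nabla f^{(r)}$. We assume the following for all $x$ and $r$.

1. **Convexity:** $f$ is convex, $\nabla f(x)$ is a subgradient of $f$ at $x$, and $f$ has a minimizer $x^*$ with $\|x^*\|\le D$. We write $f^*=f(x^*)$.
2. **Growth:** $\|\nabla f(x)\|^2\le G^2+2L(f(x)-f^*)$. Lipschitz functions satisfy this with $L=0$, and $L$-smooth functions satisfy it with $G=0$.
3. **Variance and dissimilarity:** $\mathbb E\|g^{(r)}(x,\omega)-\nabla f^{(r)}(x)\|^2\le\sigma^2$ and $\|\nabla f^{(r)}(x)-\nabla f(x)\|\le\zeta$.

Identically distributed data have $\zeta=0$. Our benchmark is the standard guarantee of uncompressed mini-batch SGD,
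$$\epsilon_0=\frac{LD^2}{K}+\frac{GD}{\sqrt K}+\frac{\sigma D}{\sqrt{RT}} .$$

### 3.2 The Algorithm

Let $\ell=\lceil4\log_2(2RT)\rceil$, and suppose $H\ge2\ell$. Put $b=\lceil H/2\rceil$ and $b'=\lfloor H/(2\ell)\rfloor$. Then $b+\ell b'\le H$ and $b'\ge H/(4\ell)$.

Fix a positive target $\epsilon\ge\epsilon_0$, and let $n_0=16/\theta^3=2^{22}$. The algorithm runs in epochs. An epoch of length $n$ uses
$$\epsilon_n=\frac{n_0LD^2}{n}+\epsilon\sqrt{\frac Kn},\qquad \lambda=\frac{\epsilon_n}{D^2},\qquad \eta=\frac1{\theta^2n^2\lambda},\qquad \tau=\frac{\epsilon_n}{d\ln n}. \tag{1}$$
It also uses the matrices of Definition 1, together with
$$W=\frac{S^{-1}A}{\sqrt{R\tau}},\qquad w_t=\sum_sW_{ts}^2,\qquad \rho_t^2=16\,w_t\Big(\frac{\sigma^2}{b'}+n\zeta^2\Big).$$

**Algorithm 1: Thermal-SGD, at worker $r$**

Initialize $z=0$. For each $n\in\{n_0,2n_0,4n_0,\dots\}$ with $n\le K/10$, in increasing order, run the following epoch five times.

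1. Set $x_0=z+\xi_0$, with shared $\xi_0\sim\mathcal N(0,\tau\eta I_d)$.
2. For $t=1,\dots,n$:
   - Form the vector $a_t^{(r)}=-\sum_{s<t}W_{ts}\,g_s^{(r)}$ and the guesses $\tilde a^{(r)}_{t,i}=-\sum_{s<t}W_{ts}\,\tilde g^{(r)}_{s,i}$ for $i\in[\ell]$.
   - Apply Lemma 1 to $a_t^{(r)}$ with radius $2\rho_t+\frac2\ell\sum_i\|a_t^{(r)}-\tilde a^{(r)}_{t,i}\|$. Obtain $y_t^{(r)}$ and broadcast the message.
   - Decode the other workers' messages using the guesses $\tilde a^{(r)}_{t,i}$. Set $\bar y_t=\frac1R\sum_{r'}y_t^{(r')}$.
   - Set $v_t=\sqrt{R\tau}\sum_{s\le t}S_{ts}\bar y_s-\lambda\sum_{s<t}\Gamma_{ts}x_s$.
   - Set $x_t=x_{t-1}+h_tv_t$, with shared $h_t\sim\mathrm{Exp}(1)$.
   - At $x_t$, compute an average $g_t^{(r)}$ of $b$ gradients. Compute $\ell$ auxiliary averages $\tilde g^{(r)}_{t,i}$ of $b'$ gradients each.
3. Set $z=\frac1n\sum_{t=1}^nx_t$.

After the last epoch, output $z$ if $\|z\|\le KD$, and output $0$ otherwise.

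The algorithm takes fewer than $K$ steps in total, so it fits in $K$ rounds.

### 3.3 Error Compensation

In the *ideal run*, every worker is handed the true vectors $y_t^{(r)}$. The real run agrees with the ideal run until the first decoding error. Fix an epoch of the ideal run and condition on its starting point $z$. Define
$$\Phi(x)=f(x)-f^*+\tfrac\lambda2\|x\|^2,\qquad g_t=\lambda x_t+\tfrac1R\textstyle\sum_rg_t^{(r)} .$$
Then $g_t$ is an unbiased estimate of the subgradient $\nabla\Phi(x_t)=\nabla f(x_t)+\lambda x_t$.

**Lemma 3 (Virtual momenta).** *The iterates of the epoch have the same law as those of the following recursion. Draw independent $\xi_I\sim\mathcal N(0,\tau\eta_II_d)$ for $I\in\mathcal T$, and set*
$$u_{I,t}=\xi_I-\eta_I\sum_{s\in I,\ s\le t}g_s,\qquad v_t=\sum_{I\ni t}u_{I,t-1},\qquad x_t=x_{t-1}+h_tv_t. \tag{2}$$

Each dyadic interval therefore has its own momentum, which starts at a random value and accumulates the gradients of that interval.

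The noise in (2) is large. On its own, it would move the iterate by $D$ divided by a polylogarithmic factor. A perturbed-iterate analysis, which charges for this displacement, would give almost no guarantee. We bound instead the *energy* that the noise can supply. Write $u_t=u_{[n],t}$ and
$$\mathcal E_t=\mathbb E\,\Phi(x_t)+\frac{\mathbb E\|u_t\|^2}{2\eta}.$$

**Lemma 4 (Bounded energy transfer).** *For $0\le t\le n$,*
$$\sum_{I\ne[n]}\frac{\mathbb E\|\xi_I\|^2-\mathbb E\|u_{I,t}\|^2}{2\eta_I}\ \le\ \theta\,\mathcal E_t+\tau d(\ln n-1).$$

These momenta start with total expected energy $(n-1)\tau d$. Apart from a small multiple of $\mathcal E_t$, they can give up only $\tau d\ln n$ of it. The proof uses only that the updates preserve volume, which is why no smoothness is needed.

**Lemma 5 (Contraction).** *The output of the epoch satisfies*
$$\mathbb E\,\Phi\Big(\frac1n\sum_{t=1}^nx_t\Big)\le\frac34\,\Phi(z)+\frac{4\epsilon_n}{\theta^2}.$$

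Lemmas 3–5 are proved in Appendices B.1–B.3.

### 3.4 Main Results

**Theorem 1 (Convex case).** *Under Assumptions 1–3, let $H\ge2\ell$ and $\epsilon\ge\epsilon_0$. Algorithm 1 satisfies $\mathbb Ef(\hat x)-f^*\le c\,\epsilon$, and its bit cost is at most*
$$c\,\ell K+c\,\ell^5d\cdot\frac{D^2}{R\epsilon^2}\Big(\frac{\sigma^2}{T}+\zeta^2\Big).$$

**Corollary 1.** *If $\zeta=0$, or more generally $\zeta D\le\epsilon_0\sqrt R$, then error $O(\epsilon_0)$ is attained with bit cost $O(d\ell^5+K\ell)$.*

When $d\ge K$, a worker thus sends polylogarithmically many bits per coordinate during the whole of training.

Next, let $\mathcal M$ be the minimax expected error over instances with $L=\zeta=0$. The minimum is taken over all protocols whose bit cost is at most $B$ on every such instance. Define
$$R_B=\max\big\{1,\ R\min\{1,B/d\}\big\},\qquad \mathcal R=D\min\left\{G,\ \frac{G+\sigma}{\sqrt T},\ \frac G{\sqrt K}+\frac{\sigma}{\sqrt{R_BT}}\right\}.$$

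**Theorem 2 (Minimax error under three budgets).** *There is an absolute constant $c$ such that, whenever $R\ge2$,*
$$\mathcal M\le c\,\ell^{5/2}\,\mathcal R\quad\text{if } B\ge c\,\ell K,\qquad\qquad \mathcal M\ge\frac{\mathcal R}{c\sqrt\ell}\quad\text{if } d\ge c\,\ell\,T^3 .$$

**Remark 1.** Suppose the target $\epsilon$ is smaller, by a large polylogarithmic factor, than the error one worker can reach alone. In high dimension, and up to logarithms, every protocol then needs
$$T\gtrsim\frac{\sigma^2D^2}{R\epsilon^2},\qquad K\gtrsim\frac{G^2D^2}{\epsilon^2},\qquad B\gtrsim d .$$
Theorem 2 says that these three conditions are also jointly sufficient. A protocol that is optimal in all three sends only $\tilde O(d/K)$ bits in an average message.

For strongly heterogeneous data, the quadratic dependence on $\zeta$ can be made linear. The condition $\zeta\le2G$ below is automatic if every $f^{(r)}$ is $G$-Lipschitz.

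**Theorem 3 (Heterogeneous Lipschitz case).** *In the setting of Theorem 1, let $L=0$ and $\zeta\le2G$. A variant of Algorithm 1 has expected error at most $c\,\epsilon$ and bit cost at most*
$$c\,\ell K+c\,d\log^5(2dRT)\Big(1+\frac{\zeta D}{\epsilon\sqrt R}\Big).$$

### 3.5 Proof Outlines

**Theorem 1.** By Lemma 5, five epochs shrink the error by a factor of four, up to an additive $O(\epsilon_n)$. Doubling $n$ at most halves $\epsilon_n$, so the error stays of order $\epsilon_n$. For the communication bound, note that all workers query the same points. Their filtered gradients differ only through sampling noise and heterogeneity, so each worker can guess the others' vectors well. Lemma 2 bounds the total squared error of these guesses.

**Lemma 6 (Decoding and message length).** *With probability at least $1-K^{-3}$, no decoding error occurs. In an epoch of length $n$, the expected number of bits sent by a worker is at most*
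$$c\,\ell n+c\,\ell^3\,\frac{dD^2}{RK\epsilon^2}\Big(\frac{\ell\sigma^2}{H}+n\zeta^2\Big).$$

The details are in Appendices B.4 and B.5.

**Theorem 2.** The three terms of $\mathcal R$ are attained by outputting zero, by single-worker SGD, and by Theorem 1. The converse adapts the known arguments for mean estimation and for parallel optimization. See Appendix B.6.

**Theorem 3.** Each worker periodically publishes the influence of its old gradients on its future vectors $a_t^{(r)}$. By Lemma 2(ii), this influence is described by $J$ vectors. Heterogeneity then accumulates only between publications. See Appendix B.7.

## 4 Distributed Asynchronous Operation

We use the asynchronous model of [BDKD19]. Every worker computes one gradient per tick of a global clock, for $T$ ticks. Workers contact the master at times of their own, with at least one contact in any $H$ consecutive ticks. The bound $H$ is known.

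**Corollary 2.** *If $H\ge2\ell$ and $T\ge3H$, then Theorems 1 and 3 hold in the asynchronous model with $K=T/H$ and different absolute constants.*

*Proof.* Divide time into periods of $3H$ ticks. A worker computes during the first third of a period. It uploads its message at a contact in the second third, and downloads the other messages at a contact in the last third. This implements $\lfloor T/(3H)\rfloor\ge K/6$ synchronous rounds with $H$ oracle calls each. Run the synchronous protocol with target $6\epsilon$. ∎

The iterates do not depend on the contact times, so these times may be chosen adaptively.

## 5 Conclusion

For Lipschitz convex objectives in high dimension with identically distributed data, the minimum numbers of bits, rounds and gradients can be attained together, up to logarithms. The workers need to send no more bits than they would to estimate one mean.

Several questions remain open. We do not have an efficient implementation of Lemma 1, and our constants are far from practical. For smooth objectives we match the term $LD^2/K$ of mini-batch SGD, but not the accelerated term $LD^2/K^2$. We also do not prove that the dependence on $\zeta$ in Theorem 3 is optimal.

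## Appendix A: Omitted Details from Section 2

### A.1 Proof of Lemma 1

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. The shared randomness is a unit-intensity Poisson process $\{(Y_j,U_j)\}$ on $\mathbb R^d\times(0,\infty)$. Each point carries an independent infinite string of fair bits, called its label.

The sender selects the point minimizing $U_j/\varphi(Y_j-a)$ and lets $y$ be its first component. By the mapping theorem, the points $(Y_j,\,U_j/\varphi(Y_j-a))$ form a Poisson process with intensity $\varphi(y-a)\,dy\,ds$. Hence the minimum value $Q$ is $\mathrm{Exp}(1)$, and $y\sim\mathcal N(a,I_d)$ independently of $Q$. This proves (i).

Let $k=\lceil\rho^2\rceil+\ell$. The message consists of $k$ in unary, followed by the first $3k$ bits of the selected label. The receiver lists all points satisfying $U_j\le e^k\varphi(Y_j-\tilde a)$ for at least one of its guesses $\tilde a$. If exactly one listed point has a matching label, the receiver returns that point's first component. Otherwise it returns $0$.

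If $\|a-\tilde a\|\le\rho$, then
$$\mathbb E\Big[Q\,\frac{\varphi(y-a)}{\varphi(y-\tilde a)}\Big]=e^{\|a-\tilde a\|^2}\le e^{\rho^2}.$$
By Markov's inequality, the selected point is absent from the list with probability at most $e^{-\ell}$.

The list has expected size at most $\ell e^k$, and the labels are independent of the points. A false match therefore has probability at most $\ell e^k8^{-k}\le\ell e^{-\ell}$. Since $(1+\ell)e^{-\ell}\le2^{1-\ell}$, part (ii) follows. ∎

### A.2 Proof of Lemma 2

(i) Write $\Gamma=MM^\top$, where the columns of $M$ are $\sqrt{\eta_I}\,\mathbf 1_I$ for $I\in\mathcal T$. The matrix $M^\top\Gamma^{-1}M$ is an orthogonal projection. Hence $\|S^{-1}M\alpha\|\le\|\alpha\|$ for every $\alpha$.

Fix $s$. The set $\{s+1,\dots,n\}$ is a disjoint union of at most $J$ proper dyadic intervals, namely the right siblings of the dyadic intervals containing $s$. On each of them, $t\mapsto\Gamma_{ts}$ is constant and at most $2\eta$. So column $s$ of $A$ equals $M\alpha$ for some $\alpha$ with
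$$\|\alpha\|^2\le J\cdot\frac{(2\eta)^2}{\theta\eta/J}=\frac{4J^2\eta}{\theta}.$$
Summing over the $n$ columns proves (i).

(ii) Put $X=S^{-1}A$, and split the indices into $\{s<t_0\}$ and $\{s\ge t_0\}$. Only intervals containing both $t_0-1$ and $t_0$ contribute to the lower left block $\Gamma_{21}$. There are at most $J$ such intervals, and each contributes a matrix of rank one.

We have $A_{21}=\Gamma_{21}$ and $S_{21}=\Gamma_{21}S_{11}^{-\top}$. The equation $SX=A$ then gives
$$X_{21}=S_{22}^{-1}\,\Gamma_{21}\,\big(I-S_{11}^{-\top}X_{11}\big),$$
which has rank at most $J$. ∎

## Appendix B: Omitted Details from Section 3

Convexity gives $f(x)-f^*\le\|\nabla f(x)\|\,\|x-x^*\|$. Combined with Assumption 2, this yields
$$\|\nabla f(x)\|\le G+2L\|x-x^*\|,\qquad f(x)-f^*\le G\|x-x^*\|+2L\|x-x^*\|^2. \tag{3}$$
By induction, all vectors in (2) have finite second moments, and every $\mathcal E_t$ is finite.

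### B.1 Proof of Lemma 3

Put $\nu_t^{(r)}=y_t^{(r)}-a_t^{(r)}$. Condition on $\xi_0$, on all step lengths and on all oracle seeds. By Lemma 1(i), each $\nu_t^{(r)}$ is standard Gaussian given the ones generated before it. Hence these vectors are i.i.d. and independent of the conditioned variables.

Let $\bar\nu_s=\frac1R\sum_r\nu_s^{(r)}$. Since $\sqrt{R\tau}\,SW=A$,
$$v_t=\sqrt{R\tau}\sum_{s\le t}S_{ts}\bar\nu_s-\sum_{s<t}\Gamma_{ts}\,g_s .$$
The first term is a centered Gaussian process in $t$ with covariance $\tau\Gamma\otimes I_d$. So is $\sum_{I\ni t}\xi_I$. Substituting one for the other gives (2). ∎

In B.2 and B.3 we work with the recursion (2).

### B.2 Proof of Lemma 4

Condition on all step lengths and oracle seeds. Each $g_s$ is then a fixed measurable function of $x_s$. Let $Z_s=\big(x_s,(u_{I,s})_{I\in\mathcal T}\big)$.

The map from $Z_{s-1}$ to $Z_s$ has two stages. It first translates the position by a function of the momenta. It then translates the momenta by a function of the position. Both stages are measurable bijections, and both preserve Lebesgue measure by Fubini's theorem.

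Let $p$ be the Gaussian density of $Z_0$. For any positive probability density $q$, it follows that $\mathbb E[q(Z_t)/p(Z_0)]=1$. This remains true after the conditioning is removed. Jensen's inequality gives
$$\mathbb E\ln q(Z_t)\le\mathbb E\ln p(Z_0). \tag{4}$$

Take $q$ to be a product of centered isotropic Gaussians with these variances per coordinate:

- $\tau/(\theta\lambda)$ for the position;
- $\tau\eta/\theta$ for the momentum of $[n]$;
- $\tau\eta_I$ for the momentum of every other $I$.

Under $p$, the first two variances are both $\tau\eta$, and the rest are the same as under $q$. Multiplying (4) by $\tau$ and rearranging gives
$$\sum_{I\ne[n]}\frac{\mathbb E\|\xi_I\|^2-\mathbb E\|u_{I,t}\|^2}{2\eta_I}\le\theta\Big(\frac\lambda2\mathbb E\|x_t\|^2+\frac{\mathbb E\|u_t\|^2}{2\eta}\Big)-\tau d+\frac{\tau d}2\ln\frac1{\theta^2\lambda\eta}.$$
The expression in parentheses is at most $\mathcal E_t$, and $\theta^2\lambda\eta=n^{-2}$ by (1). ∎

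### B.3 Proof of Lemma 5

Let $\bar{\mathcal E}=\max_{0\le t\le n}\mathcal E_t$.

**Step 1: the energy stays bounded.** Fix $x$ and $v$. The convex function $h\mapsto\Phi(x+hv)$ has derivative $\langle\nabla\Phi(x+hv),v\rangle$ almost everywhere. The density of $\mathrm{Exp}(1)$ equals its tail function. Since $h_s$ is independent of $(x_{s-1},v_s)$, we get
$$\mathbb E\Phi(x_s)-\mathbb E\Phi(x_{s-1})=\mathbb E\langle\nabla\Phi(x_s),v_s\rangle=\mathbb E\langle g_s,v_s\rangle .$$
Expanding the squares in (2) gives
$$\sum_{I\in\mathcal T}\frac{\|u_{I,s-1}\|^2-\|u_{I,s}\|^2}{2\eta_I}=\langle g_s,v_s\rangle-\frac{(1+\theta)\eta}2\|g_s\|^2 .$$
Sum both identities over $s\le t$, use $\mathbb E\|u_0\|^2=\tau\eta d$, and apply Lemma 4. This yields
$$(1-\theta)\mathcal E_t\le\mathbb E\Phi(x_0)+\eta\sum_{s=1}^t\mathbb E\|g_s\|^2+\tau d\ln n-\frac{\tau d}2. \tag{5}$$
By convexity,
$$\mathbb E\Phi(x_0)\le\Phi(z)+\mathbb E\langle\nabla\Phi(x_0),\xi_0\rangle\le\Phi(z)+\frac\eta2\mathbb E\|\nabla\Phi(x_0)\|^2+\frac{\tau d}2. \tag{6}$$

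Let $V=2G^2+2\sigma^2/(RH)$. By Assumptions 2 and 3, both $\mathbb E\|g_s\|^2$ and $\mathbb E\|\nabla\Phi(x_0)\|^2$ are at most $V+4(L+\lambda)\bar{\mathcal E}$. At most $2n$ such terms appear in (5) and (6).

From (1), $L/\lambda\le n/n_0$. From $\epsilon\ge\epsilon_0$, we have $VD^2\le2K\epsilon^2\le2n\epsilon_n^2$. Therefore
$$8n\eta(L+\lambda)\le\frac{16}{\theta^2n_0}=\theta,\qquad 2n\eta V\le\frac{4\epsilon_n}{\theta^2},\qquad \tau d\ln n=\epsilon_n .$$
Maximizing (5) over $t$ gives
$$(1-2\theta)\,\bar{\mathcal E}\le\Phi(z)+(4\theta^{-2}+1)\,\epsilon_n. \tag{7}$$

**Step 2: the time average contracts.** Put $\beta_t=\eta^{-1}\mathbb E\langle u_t,x_t-x^*\rangle$. Since $u_t=u_{t-1}-\eta g_t$ and $\mathbb Eh_t=1$, convexity gives
$$\mathbb E\Phi(x_t)-\Phi(x^*)\le\mathbb E\langle g_t,x_t-x^*\rangle=\beta_{t-1}-\beta_t+\frac1\eta\,\mathbb E\langle u_{t-1},v_t\rangle. \tag{8}$$

By (2),
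$$v_t-u_{t-1}=\sum_{I\ni t,\ I\ne[n]}\Big(\xi_I+\frac\theta J\big(u_{t-1}-u_{\min I-1}\big)\Big).$$
The sum has $J$ terms, and $\mathbb E\|u_s\|^2\le2\eta\bar{\mathcal E}$ for every $s$. Its $L^2$ norm is therefore at most $\sqrt{\theta\eta\tau d}+2\theta\sqrt{2\eta\bar{\mathcal E}}$. By Cauchy–Schwarz,
$$\frac1\eta\mathbb E\langle u_{t-1},v_t-u_{t-1}\rangle\le\sqrt{2\theta\tau d\,\bar{\mathcal E}}+4\theta\bar{\mathcal E}\le5\theta\bar{\mathcal E}+\frac{\tau d}2 .$$
The definition of $\bar{\mathcal E}$ also gives $\eta^{-1}\mathbb E\|u_{t-1}\|^2\le2\bar{\mathcal E}-2\,\mathbb E\Phi(x_{t-1})$.

For the boundary terms,
$$|\beta_t|\le\frac1{\sqrt{\lambda\eta}}\Big(\frac{\mathbb E\|u_t\|^2}{2\eta}+\frac\lambda2\mathbb E\|x_t-x^*\|^2\Big)\le\theta n\,(2\bar{\mathcal E}+\epsilon_n).$$

Let $\bar\Phi=\frac1n\sum_{t=1}^n\mathbb E\Phi(x_t)$. Since $\Phi\ge0$, we have $\frac1n\sum_{t=1}^n\mathbb E\Phi(x_{t-1})\ge\bar\Phi-\bar{\mathcal E}/n$. Now average (8) over $t$, using $2/n\le\theta$, $\Phi(x^*)\le\epsilon_n/2$ and $\tau d\le\epsilon_n$. We obtain
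$$3\bar\Phi\le(2+10\theta)\,\bar{\mathcal E}+2\epsilon_n .$$
Finally, $\frac{2+10\theta}{3(1-2\theta)}=\frac{138}{186}<\frac34$. Combining this with (7) and Jensen's inequality proves the lemma. ∎

### B.4 Proof of Lemma 6

**Decoding.** Consider the ideal run, with the decoders also executed but their outputs ignored. It suffices to bound the probability that one of them errs.

By Lemma 1(i), the ideal iterates do not depend on the auxiliary gradients. Put $\bar a_t=-\sum_{s<t}W_{ts}\nabla f(x_s)$. Conditionally on the iterates, the guesses at step $t$ are independent and satisfy
$$\mathbb E\|\tilde a^{(r)}_{t,i}-\bar a_t\|^2\le w_t\frac{\sigma^2}{b'}+\zeta^2\Big(\sum_s|W_{ts}|\Big)^2\le\frac{\rho_t^2}{16}.$$
Call a guess *good* if it is within distance $\rho_t$ of $\bar a_t$. For a given worker and step, the probability that at least half of the guesses are not good is at most $2^\ell16^{-\ell/2}=2^{-\ell}$.

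Suppose that both a sender $r$ and a receiver have a strict majority of good guesses. One of the sender's good guesses is then within $\frac2\ell\sum_i\|a_t^{(r)}-\tilde a^{(r)}_{t,i}\|$ of $a_t^{(r)}$. Every good guess of the receiver is within $2\rho_t$ of that guess. So the hypothesis of Lemma 1(ii) holds. A union bound gives total error probability at most
$$K(R+2R^2)2^{-\ell}\le K^{-3}.$$

**Length.** This part concerns the real run, whether or not an error has occurred. A worker computes $g_s^{(r)}$ and $\tilde g^{(r)}_{s,i}$ at the same point with fresh seeds. Their differences are therefore martingale differences, with second moment at most $2\sigma^2/b'$. Hence
$$\mathbb E\|a_t^{(r)}-\tilde a^{(r)}_{t,i}\|^2\le2w_t\sigma^2/b' ,$$
and the radius used at step $t$ has second moment at most $9\rho_t^2$. The expected length of that message is at most $4(9\rho_t^2+\ell+1)$.

By Lemma 2(i), the choices (1), and the bounds $\ln n\le J\le\ell$,
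$$\sum_tw_t=\|W\|_F^2\le\frac{4nJ^2\eta}{\theta R\tau}=\frac{4J^2dD^2\ln n}{\theta^3Rn\epsilon_n^2}\le\frac{4\ell^3dD^2}{\theta^3RK\epsilon^2}. \tag{9}$$
Summing the lengths over $t$ and using $b'\ge H/(4\ell)$ completes the proof. ∎

### B.5 Proof of Theorem 1

By (3), $f(0)-f^*\le GD+2LD^2$. If $K<10n_0$, the algorithm outputs $0$, and this error is at most $c\,\epsilon$. Assume from now on that $K\ge10n_0$. Let $N>K/20$ be the largest epoch length.

Write $\Phi_n$ for the function $\Phi$ used at length $n$. Let $z_n$ be the value of $z$ in the ideal run after the five epochs of length $n$, and put $z_{n_0/2}=0$. Since $(3/4)^5\le1/4$, Lemma 5 gives
$$\mathbb E\Phi_n(z_n)\le\tfrac14\,\mathbb E\Phi_n(z_{n/2})+16\,\theta^{-2}\epsilon_n .$$
We have $\Phi_{n_0}(0)\le\sqrt{n_0}\,\epsilon_{n_0}$. For $n>n_0$, we have $\Phi_n\le\Phi_{n/2}$ and $\epsilon_{n/2}\le2\epsilon_n$. By induction, $\mathbb E\Phi_n(z_n)\le32\,\theta^{-2}\epsilon_n$ for every epoch length $n$. Since $\epsilon_N\le c\,\epsilon$,
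$$\mathbb Ef(z_N)-f^*\le c\,\epsilon,\qquad \mathbb E\|z_N\|^2\le cD^2 .$$

Two events can make the real output differ from $z_N$.

- The event $\|z_N\|>KD$ has probability at most $c/K^2$. Outputting $0$ then costs at most $GD+2LD^2$.
- A decoding error has probability at most $K^{-3}$. The output always has norm at most $KD$, so by (3) it then costs at most $2KGD+8K^2LD^2$.

Both contributions to the expected error are at most $c\,\epsilon_0$.

There are at most $5\ell$ epochs, and their lengths sum to less than $K$. Summing the bound of Lemma 6 gives the stated bit cost. ∎

### B.6 Proof of Theorem 2

**Upper bound.** Outputting $0$ has error at most $GD$. Standard SGD at worker 1 has error $O((G+\sigma)D/\sqrt T)$ and needs no communication. If $R_B=1$, these two protocols already attain $O(\mathcal R)$.

Suppose $R_B>1$. If $H\ge2\ell$, apply Theorem 1 with
$$\epsilon=\epsilon_0+c\,\ell^{5/2}\sigma D\sqrt{d/(RTB)} .$$
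With large enough constants, the bit cost is at most $B$.

If $H<2\ell\le K$, first merge groups of $2\ell$ rounds. This leaves at least $K/(4\ell)$ rounds and $T/2$ oracle calls, and the same argument applies. If $K<2\ell$, then $GD\le\sqrt{2\ell}\,GD/\sqrt K$, so outputting $0$ attains the third term of $\mathcal R$ within the allowed factor.

**Lower bound from the bit budget.** We show that
$$\mathcal M\ge c^{-1}D\min\big\{G,\ \sigma/\sqrt{R_BT}\big\}. \tag{10}$$
The argument uses Fisher information, as in [BHÖ20].

Assume $\sigma>0$, and let $\alpha=\min\{G/3,\ \sigma/(4\sqrt{R_BT})\}$. For $\mu\in\mathbb R^d$ with $\|\mu\|\le\alpha$, define
$$f_\mu(x)=-\langle\mu,x\rangle+2\alpha(\|x\|-D)_+ .$$
The $j$th call of worker $r$ returns $-X_{r,j}$ plus a fixed subgradient of the second term. Here the $X_{r,j}\sim\mathcal N(\mu,\sigma^2I_d/d)$ are independent. All these instances are admissible.

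Let $\phi$ be the projection of $\hat x$ onto the ball of radius $D$. When $\|\mu\|=\alpha$,
$$f_\mu(\hat x)-\min f_\mu\ge\alpha D-\langle\mu,\phi\rangle. \tag{11}$$

Let $U$ be the randomness of the protocol, $\Pi$ its transcript, and $X_r=(X_{r,j})_{j\le T}$. Given $U$, each value of $\Pi$ corresponds to a product set of inputs. Hence $X_1,\dots,X_R$ are independent given $(U,\Pi)$. Define
$$Q_r=\frac d{\sigma^2}\sum_{j}(X_{r,j}-\mu),\qquad \bar Q_r=\mathbb E[Q_r\mid U,\Pi].$$
Then $Q_r\sim\mathcal N(0,\varsigma I_d)$ with $\varsigma=dT/\sigma^2$. Since $\phi$ is a bounded function of $(U,\Pi,X_1)$,
$$\operatorname{div}_\mu\mathbb E_\mu\phi=\mathbb E\Big\langle\phi,\sum_rQ_r\Big\rangle=\mathbb E\Big\langle\phi,\ Q_1+\sum_{r\ge2}\bar Q_r\Big\rangle .$$
By conditional independence, the vectors $Q_1,\bar Q_2,\dots,\bar Q_R$ are orthogonal in $L^2$.

A law with mean $m$ has relative entropy at least $\|m\|^2/(2\varsigma)$ with respect to $\mathcal N(0,\varsigma I_d)$. Therefore
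$$\mathbb E\|\bar Q_r\|^2\le\varsigma\min\{d,\ 2\,\mathsf I(X_r;\Pi\mid U)\},$$
where $\mathsf I$ is mutual information in nats. The inputs are independent and the messages are self-delimiting. Hence $\sum_r\mathsf I(X_r;\Pi\mid U)$ is at most the entropy of $\Pi$ given $U$, which is at most $RB$. Cauchy–Schwarz now gives
$$\operatorname{div}_\mu\mathbb E_\mu\phi\le D\sqrt{3\varsigma dR_B}\qquad\text{whenever }\|\mu\|\le\alpha .$$

By the divergence theorem, the average of $\langle\mu,\mathbb E_\mu\phi\rangle$ over the sphere $\|\mu\|=\alpha$ equals $\alpha^2/d$ times the average divergence over the ball. It is thus at most $\alpha^2D\sqrt{3TR_B}/\sigma\le\alpha D/2$. Together with (11), this proves (10).

**Lower bound from the round budget.** We show that
$$\mathcal M\ge c^{-1}D\min\big\{G/\sqrt{K\ln R},\ (G+\sigma)/\sqrt T\big\}. \tag{12}$$
The argument combines the function of [Nem94] with random erasures, in the spirit of [WBSS21].

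Let $p=G^2/(G^2+\sigma^2)$. Each oracle call is independently *informative* with probability $p$, in which case it returns $\nabla f(x)/p$. Otherwise it returns $0$. For $G$-Lipschitz $f$, this oracle is unbiased and has variance at most $\sigma^2$.

Group the informative calls into layers. The $i$th informative calls of all workers within a given round form one layer, and layers are ordered by round and then by $i$. Once the erasure pattern and the protocol's randomness are fixed, a query depends only on answers from earlier layers.

The binomial moment generating function shows that the expected number of layers in a round is at most $2pH+\ln R$. By Markov's inequality, with probability at least $1/2$ the total number of layers is at most
$$N=\min\{T,\ \lceil4pT+2K\ln R\rceil\}.$$
Fix such an erasure pattern, and fix the protocol's randomness.

Put $M=N+1$ and $\delta=1/(16M^{3/2})$. Draw $q_1,\dots,q_M$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Define
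$$F_i(x)=\max\Big\{\|x\|-2,\ \ \tfrac12\max_{j\le i}\big(\langle q_j,x\rangle-3j\delta\big)\Big\},\qquad F=F_M .$$
Subgradients are taken from the first maximizing term. The function $F$ is convex and $1$-Lipschitz, and its minimizers have norm at most $2$. Our instance is $f(x)=\frac{GD}2F(2x/D)$, and we argue in the coordinates of $F$.

The functions $F$ and $F_i$ give the same answer at $x$ in two cases: if $\|x\|>4$, or if $|\langle q_j,x\rangle|\le\delta$ for all $j\ge i$.

Consider the modified run in which layer $i$ is answered using $F_i$. In this run, the queries of layer $i$ are independent of $q_i,\dots,q_M$, and the output is independent of $q_M$. Since $d\ge c\,\ell T^3$, Hoeffding's inequality and a union bound show that the following hold together with probability at least $1/2$:

- Every layer-$i$ query $x$ with $\|x\|\le4$ has $|\langle q_j,x\rangle|\le\delta$ for all $j\ge i$.
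- Either $\|\hat x\|>4$ or $|\langle q_M,\hat x\rangle|\le\delta$.
- $|\langle q_i,q_j\rangle|\le1/(2M)$ for all $i\ne j$.

On this event the modified run coincides with the true run, and
$$F(\hat x)\ge-2M\delta=-\frac1{8\sqrt M},\qquad F\Big(-\frac1{\sqrt M}\sum_jq_j\Big)\le-\frac1{4\sqrt M}.$$
The expected error is therefore at least $GD/(64\sqrt M)$. Substituting the value of $N$ gives (12).

**Combining the bounds.** At least one of $GD/\sqrt K$ and $\sigma D/\sqrt{R_BT}$ is at least $\mathcal R/2$. In the first case use (12), and in the second use (10). ∎

### B.7 Proof of Theorem 3

Let $\chi=\zeta D/(\epsilon\sqrt R)$. If $\chi\le1$ or $K<10n_0$, Algorithm 1 already has the stated guarantees. Otherwise $1<\chi\le2\sqrt K$. Put $m=\lceil K/\chi\rceil\le2K/\chi$, and divide each epoch into consecutive windows of $m$ steps, the last possibly shorter.

At the first step $t_0$ of a window, worker $r$ forms the array
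$$p_t=-\sum_{s<t_0}W_{ts}\,g_s^{(r)},\qquad t\ge t_0 .$$
For the first window of an epoch this array is zero, and nothing is sent. In general, Lemma 2(ii) shows that it lies in a publicly known subspace of dimension at most $Jd$. The worker rounds its coordinates in an orthonormal basis of that subspace to multiples of $(Jd)^{-1/2}$. It broadcasts the resulting integers in a self-delimiting code of logarithmic length. Everyone then knows vectors $\hat p_t$ with $\|\hat p_t-p_t\|\le1$.

In any run,
$$\mathbb E\|g_s^{(r)}\|^2\le9G^2+2\sigma^2/H\le9RK\epsilon^2/D^2 .$$
With (9), this gives $\mathbb E\sum_t\|p_t\|^2\le c\,\ell^3dK$. By concavity of the logarithm, one such broadcast has expected length at most $c\,\ell d\log(2dRT)$. Each worker makes at most $K/m\le\chi$ of them.

Within the window, the worker forms
$$a'_t=-\sum_{t_0\le s<t}W_{ts}\,g^{(r)}_s ,$$
and restricts its guesses to the same range of $s$. It applies Lemma 1 to $a_t^{(r)}-\hat p_t$, which is within distance $1$ of $a'_t$. The radius is
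$$1+2\rho_t+\frac2\ell\sum_i\|a'_t-\tilde a^{(r)}_{t,i}\|,\qquad\text{where now}\quad \rho_t^2=16\,w_t\Big(\frac{\sigma^2}{b'}+m\zeta^2\Big).$$
Adding $\hat p_t$ to the resulting vector yields $y_t^{(r)}\sim\mathcal N(a_t^{(r)},I_d)$. The ideal run therefore has the same law as before.

The restricted sums have at most $m$ terms, so the proof of Lemma 6 applies with $m\zeta^2$ in place of $n\zeta^2$. The error bound of Theorem 1 is unchanged. Over at most $5\ell$ epochs, the quantizer messages cost at most
$$c\,\ell K+c\,\ell^5d+c\,\ell^4d\,\chi^2\frac mK\ \le\ c\,\big(\ell K+\ell^5d+\ell^4d\chi\big)$$
bits in expectation. Adding the cost of the window broadcasts proves the theorem. ∎
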